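# Closing the Collaboration Gap, Eventually: Last-Message Probability Exchange Can Take Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents with private observations can collaborate by taking turns announcing the probability that an action is correct, each conditioning on their own observation and the last message. Shi et al. (2026) gave chained-parity tasks on which this protocol reaches the full-information forecast in one round per private bit, while exchanging actions stalls. They left open when such a gap arises in general. We show that neither the speed nor a simple criterion extends to general tasks, even for exact Bayesian agents with independent observations. We construct tasks in which Alice has three possible observations, Bob has $N$, and the protocol reaches the full-information forecast only after $2^{\Omega(N)}$ rounds. The exponent is optimal up to a constant factor. For exponentially many rounds its error is at least nearly $1/3$, whereas action exchange has error about $1/12$ from the fourth round on. For tasks given as explicit tables, we prove that it is PSPACE-complete to decide whether probabilities eventually outperform actions. Three observations is the exact threshold: if Alice has two, the protocol settles within $2N+2$ rounds. Our lower bounds use exact messages and exponentially fine probabilities, and such fine probabilities are unavoidable.

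## 1 Introduction

Agents who cannot share their observations can still share forecasts. In the protocol of Shi et al. (2026), each speaker reports the posterior probability of the correct action given their own observation and the previous report. The protocol needs no transcript, and its squared loss never increases. Its reports are conversation calibrated, so invertibly distorted reports can be repaired after the fact.

The positive theory for this protocol concerns one family of tasks. On chained parities with distinct partial sums, each report encodes everything revealed so far, and $K$ private bits are aggregated in $K$ rounds (Shi et al., Theorem 3.2). On other tasks a report need not summarize the past, so the agents can forget what they have learned and learn it again. Shi et al. note that the loss still decreases, and they leave a general account of the gap between probabilities and actions as an open problem.

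The agreement literature suggests that forgetting should matter little. Bayesians who keep the transcript stop changing their forecasts after a number of rounds linear in the number of possible observations (Geanakoplos and Polemarchakis, 1982). They agree approximately after a constant number of rounds (Aaronson, 2005), and for that conclusion calibration against the last message is enough (Collina et al., 2025). These results leave one question unanswered:

> *If agents remember only the last probability, how long can aggregation take, and can we tell whether it will happen?*

### 1.1 Our contributions

We study the two protocols exactly as Shi et al. define them for Bayesian agents:

1. *Probability exchange:* the speaker sends their posterior given their observation and the previous message.
2. *Action exchange:* the speaker sends their best action given their observation and all previous actions.

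We call an agent's possible observations its *types*, and write $N$ for the number of Bob's types.

First, probability exchange can need $2^{\Omega(N)}$ rounds to aggregate information when Alice has three types, and $2^{O(N)}$ rounds always suffice for it to settle (Theorem 3.3). The delay is doubly exponential in the number of private bits, and it costs a constant amount of accuracy. With the full transcript such a conversation would be over in six rounds, because the set of Alice's possible types can shrink only twice. The closest lower bounds we know for two agents are linear in the number of types (Geanakoplos and Polemarchakis, 1982; Bedaywi et al., 2026).

Second, it is PSPACE-complete to decide from a task's table whether probability exchange eventually beats action exchange. This holds even under the promise that one of them wins by a constant (Theorem 4.1). Unless $\mathrm P=\mathrm{PSPACE}$, no characterization of the gap can be checked in polynomial time. Hązła et al. (2018) proved PSPACE-hardness for Bayesian opinion exchange using a growing network with exponentially many joint signals. Our instances have two agents and a $3\times N$ table.

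Third, both phenomena need three types. If Alice has two, probability exchange settles within $2N+2$ rounds under any prior (Theorem 5.1).

Our strategy of building a counter and then a computer inside a local-improvement process follows work on the $k$-means method (Vattani, 2011; Roughgarden and Wang, 2016). Appendix A discusses this and other related work.

## 2 Preliminaries

A *task* is a joint distribution of Alice's type $x_A$, Bob's type $x_B$, and a correct action $a^\star\in\{0,1\}$. Both agents have finitely many types. The full-information forecast is $p^\star=\Pr(a^\star=1\mid x_A,x_B)$.

**Communication protocols.** The speaker $\sigma(k)$ is Alice for odd $k$ and Bob for even $k$. With $p_0=1/2$, the two protocols send

$$p_k=\Pr(a^\star=1\mid x_{\sigma(k)},p_{k-1}),\qquad \hat a_k=\mathbf 1\{\Pr(a^\star=1\mid x_{\sigma(k)},\hat a_1,\dots,\hat a_{k-1})\ge \tfrac12\}.$$

Their errors are $\mathrm{err}^P_k=\Pr(\mathbf 1\{p_k\ge 1/2\}\ne a^\star)$ and $\mathrm{err}^A_k=\Pr(\hat a_k\neq a^\star)$, with limits $\mathrm{err}^P_\infty$ and $\mathrm{err}^A_\infty$. The *settling time* $\tau$ is the least $k\ge1$ such that $p_j=p_k$ almost surely for all $j\ge k$.

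**Lemma 2.1.** *Every task has finite settling time, and $\tau$ is the first $k\ge 1$ with $p_{k+1}=p_k$ almost surely. If Alice has three types, then $\tau\le 2\cdot5^N+1$.*

*Proof.* For $k\ge2$ the tower property gives $\mathbb E[p_k\mid p_{k-1}]=p_{k-1}$, so

$$\mathbb E[p_k^2]-\mathbb E[p_{k-1}^2]=\mathbb E[(p_k-p_{k-1})^2].\tag{1}$$

If $p_k=p_{k-1}$, it also gives $p_{k+1}=\mathbb E[a^\star\mid x_{\sigma(k-1)},p_{k-1}]=p_{k-1}$, and the exchange has settled. Until then the second moments strictly increase, so the functions $p_k$ are distinct. An even-round message is determined by one partition of Alice's types for each type of Bob. There are finitely many such choices, and at most $5^N$ when Alice has three types. ∎

**Tasks as tables.** Alice's types are *rows* and Bob's are *columns*. The entry $(r,j)$ has mass $w_{rj}=\Pr(x_A=r,x_B=j)$ and *label* $y_{rj}=2p^\star(r,j)-1\in[-1,1]$. After round $k$ it *shows* the value $2p_k(r,j)-1$. We discard entries of mass zero.

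The entries of row $r$ that show $z$ form the *class* $(r,z)$. Its *charge* is the sum of $w_{rj}(y_{rj}-z)$ over its entries. In Alice's round, each class moves to its average label, which is

$$z+\frac{\text{charge of }(r,z)}{\text{mass of }(r,z)}.\tag{2}$$

In Bob's round, the entries of a column that show a common value move to their average label. A column is *at rest* if each entry shows its own label. Thus $p_k=p^\star$ exactly when all columns are at rest.

**Definition 2.2 (Standard task).** A task is *standard* if $x_A$ is uniform on $\{1,2,3\}$ and independent of $x_B$.

A column of a standard task is a triple of labels with a *weight* $\rho_j=\Pr(x_B=j)$. We may use weights in place of masses in (2), and Bob's averages are unweighted.

## 3 How long can probability exchange take?

The key fact is that Bob can forget. A column at rest is pooled again if Alice's next message happens to be the same in all of its rows. The pooled column then shows a new value, which can make Bob forget in another column. Appendix B gives a two-column example.

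By (1), every step of such a chain must lower the total loss, so the chain cannot return to an earlier state. We use a programming language whose rules respect this constraint.

**Definition 3.1 (Ratchet program).** A *ratchet program* has lines $1,\dots,m$ and a set of *cells*, all initially empty. It starts at line 1. Each line $\ell$ is one of the following:

- $\mathsf{fill}(c;\ell')$: make $c$ full, whether or not it already is, and go to $\ell'>\ell$.
- $\mathsf{take}(c;\ell^+,\ell^-)$: if $c$ is full, empty it and go to $\ell^+$. Otherwise go to $\ell^->\ell$.
- $\mathsf{accept}$ or $\mathsf{reject}$: halt.

Each cell occurs in exactly one fill line and exactly one take line. Both the take line and its target $\ell^+$ come after the fill line. A *step* is the execution of a fill or take line. The program *halts cleanly* if it halts with all cells empty.

A program can therefore jump backward only by emptying a cell, and never far enough to refill that cell directly.

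**Theorem 3.2 (Probability exchange runs ratchet programs).** *Fix a rational $\varepsilon\in(0,1/10]$. From a ratchet program with $m$ lines, one can compute in polynomial time a standard task with $O(m)$ columns. If the program halts cleanly after $T$ steps, the task has the following properties.*

1. *For $1\le k\le 4T$, and for all $k\geq 1$ if the program rejects, $\mathrm{err}^P_k\ge(1-\varepsilon)/3$ and $\mathbb E[(p_k-p^\star)^2]\ge(1-\varepsilon)/6$.*
2. *If the program accepts, then $p_k=p^\star$ and $\mathrm{err}^P_k\le\varepsilon$ for all $k\ge 8T+10$.*
3. *For all $k\ge4$, $(1-\varepsilon)/12\le\mathrm{err}^A_k\le(1-\varepsilon)/12+\varepsilon$.*

*Proof sketch.* Each line is assigned a negative number, with later lines much closer to $0$. The program is at a line when a designated pooled column shows that number. Moving forward passes control to columns whose labels have smaller spread.

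A full cell is a pair of pooled columns whose charges cancel in every row, so it persists without help. Its labels have the spread of the line that filled it. Taking the cell splits off one row. The other two rows then pool at a number just after the fill line, which is a backward jump.

All these columns have total weight at most $\varepsilon$. Three heavy columns of total weight $1-\varepsilon$ show $0$ in rows 2 and 3, with cancelling charges. They are resolved only when an accept line disturbs that balance. Appendix C gives the full proof.

**Theorem 3.3 (Aggregation can take exponentially many rounds).** *For every $n\ge1$ and rational $\varepsilon\in(0,1/10]$ there is a standard task with $N=22n+10$ columns such that*

$$\mathrm{err}^P_k\ge\frac{1-\varepsilon}{3}\ \ (1\le k\le 2^n),\qquad \mathrm{err}^A_k\le\frac1{12}+\varepsilon\ \ (k\ge4),$$

*while $p_k=p^\star$ and $\mathrm{err}^P_k\le\varepsilon$ for $k\ge24\cdot2^n$. The worst-case settling time when Alice has three types and Bob has $N$ is $2^{\Theta(N)}$.*

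*Proof.* Use the program

$$\mathsf{fill}\ c_n,\ \dots,\ \mathsf{fill}\ c_1,\ \mathsf{take}\ c_1,\ \dots,\ \mathsf{take}\ c_n,\ \mathsf{accept}.$$

Every jump goes to the next line, except that a successful take of $c_i$ goes to the line after the fill of $c_i$. The block from the fill to the take of $c_i$ runs the block inside it twice and leaves its cells empty. Its step count satisfies $T_i=2T_{i-1}+3$ with $T_0=0$. Hence the program accepts cleanly after $3(2^n-1)$ steps, and Theorem 3.2 applies. The columns are counted in Appendix C.1.

Splitting a column into identical copies changes no message, which gives the lower bound for all large $N$. The upper bound is Lemma 2.1. ∎

**Post-hoc calibration inherits the delay.** Suppose each raw report is $F(p_k,p_{k-1})$, with $F$ injective in its first argument, as in Section 4 of Shi et al. The raw report and the previous message then carry the same information as $(p_k,p_{k-1})$. Their calibrator, at the unrestricted population optimum, outputs $\Pr(a^\star=1\mid p_k,p_{k-1})=p_k$. By induction it reproduces probability exchange, so Theorem 3.3 applies to it too.

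## 4 Can we tell when probabilities outperform actions?

In Theorem 3.2, the error of action exchange is close to $1/12$ for every program. The final error of probability exchange lies on one side of it or the other, according to the program's answer.

**Theorem 4.1 (The gap is PSPACE-complete).** *For tasks given as explicit tables of rationals written in binary, each of the following is PSPACE-complete to decide:*

- *(a) whether $p_\tau=p^\star$;*
- *(b) whether $\mathrm{err}^P_\infty<\mathrm{err}^A_\infty$.*

*Both remain hard on standard tasks that are promised to satisfy one of*

$$p_\tau=p^\star\ \text{ and }\ \mathrm{err}^P_\infty\le \mathrm{err}^A_\infty-\tfrac1{15},\qquad\text{or}\qquad \mathrm{err}^P_\infty\ge \mathrm{err}^A_\infty+\tfrac15 .$$

*Proof sketch.* The nested loops of Theorem 3.3 can enumerate the assignments of a quantified Boolean formula. Reading a cell destroys it, so each loop receives two copies of each outer variable, one for each pass. Filling a full cell has no effect, so a result cell accumulates the OR of the two passes. This gives a ratchet program of polynomial size that accepts exactly when the formula is true. Appendix D gives the full proof.

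## 5 Are three types necessary?

Our cells need one row to split off and two rows to stay pooled. With only two rows, no other construction can replace them.

**Theorem 5.1 (Two types settle in linear time).** *If Alice has two types and Bob has $N$, then $\tau\le2N+2$ under any prior. On such tasks both problems of Theorem 4.1 can be solved in polynomial time.*

*Proof sketch.* With two rows, a nonzero charge at $z$ splits every column pooled at $z$. It follows that all charge comes from newly pooled columns. By Cauchy–Schwarz, their total squared error falls by a factor of four every two rounds. That total is a subset sum of at most $N$ fixed positive numbers, so it can be positive at most $N$ times. Appendix E gives the full proof.

## A Additional Related Work

**Agreement and its duration.** In the dialogues that grew out of Aumann (1976), information partitions only become finer, which yields the linear bound of Geanakoplos and Polemarchakis (1982). They also show that a dialogue can repeat itself for linearly many rounds and then change abruptly. Bedaywi et al. (2026) distinguish first agreement on an action from *lasting* agreement, and show that the latter can take a number of rounds linear in the number of types. Our settling time is the analogous quantity for last-message probability exchange. Our result is consistent with fast approximate agreement: in Theorem 3.3, the messages $p_2,\dots,p_{2^n}$ are identical with probability at least $1-\varepsilon$.

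**Aggregation through forecasts.** Agreement implies accuracy under substitutes or weak-learning conditions (Frongillo et al., 2023; Collina et al., 2026). Agents who pass linear predictions approach the best linear predictor at polynomial rates (Kearns et al., 2026; Bateni et al., 2026). That probability reports can reveal nothing on an XOR task is classical, and Chu and Shen (2026) measure this loss for language models. Our heavy columns contain such a task. Weyers (1992) observed that richer messages need not lead to finer final information.

**Memory and hardness.** The memoryless agents of Rahimian and Jadbabaie (2016) interpret each message as if it were the first. Ours use the correct distribution of the message in the current round. The PSPACE-hardness result of Hązła et al. (2018) concerns networks of agents who reveal actions, and they prove #P-hardness for revealed beliefs.

**Local search.** Vattani (2011) builds an exponential run of $k$-means from geometrically scaled gadgets, each of which restarts the next smaller one twice. Roughgarden and Wang (2016) show that computing the outcome of $k$-means is PSPACE-complete. We borrow that outline. The gadgets here are different, because entries interact only when they share a row or column and show exactly the same value.

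## B Warm-Up Example for Section 3

Consider two columns of equal weight with labels $X=(6,-12,6)$ and $Y=(3,3,0)$, in units of $1/100$. Suppose that after one of Bob's rounds, $X$ is pooled and $Y$ is at rest.

| | $X$ shows | $Y$ shows | sum of squared errors |
|---|---|---|---|
| initially | $(0,0,0)$ | $(3,3,0)$ | $216$ |
| after Alice | $(6,-12,3)$ | $(3,3,3)$ | $18$ |
| after Bob | $(6,-12,6)$ | $(2,2,2)$ | $6$ |

In row 3, Alice hears $0$ from both columns and reports the average of $6$ and $0$. In column $Y$, Bob now hears $3$ whatever her type is, and loses what he knew. The loss has fallen, and the pooled column has moved from the value $0$ to the value $2$.

## C Proofs for Section 3

### C.1 The construction

**Nodes.** A *node* is one of a finite set of nonpositive numbers. List the *primary* nodes in the following order. First comes $s$. Then, for each line $\ell$ in turn, comes its *gate* $g_\ell$, followed by $e_c,f_c,u_c$ if the line fills $c$, or by $v_c$ if it takes $c$. The $i$-th primary node is $-1000^{-i}$.

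For each cell put $d_c=v_c-u_c$, so that $0.999|u_c|\le d_c<|u_c|$. The remaining nodes are $0$ and

$$\alpha_c=v_c-4d_c=4u_c-3v_c,\qquad \beta_c=v_c-2d_c=2u_c-v_c .$$

They satisfy $f_c<\alpha_c<\beta_c<u_c<v_c<0$.

**Wires.** The *wire* $z\xrightarrow{r}z'$ is the column with label $z$ in row $r$ and label $z+\frac32(z'-z)$ in the other two rows. Its mean is $z'$. We include the following wires.

| source | wires |
|---|---|
| start | $s\xrightarrow{2}g_1$ |
| line $\ell$: $\mathsf{fill}(c;\ell')$ | $g_\ell\xrightarrow{3}e_c,\ \ e_c\xrightarrow{2}f_c,\ \ f_c\xrightarrow{3}\alpha_c,\ \ f_c\xrightarrow{1}\beta_c,\ \ \alpha_c\xrightarrow{2}g_{\ell'}$ |
| line $\ell$: $\mathsf{take}(c;\ell^+,\ell^-)$ | $g_\ell\xrightarrow{3}v_c,\ \ v_c\xrightarrow{2}g_{\ell^-},\ \ u_c\xrightarrow{2}g_{\ell^+}$ |
| line $\ell$: $\mathsf{accept}$ | $g_\ell\xrightarrow{3}0$ |

The jump rules of Definition 3.1, together with $|\alpha_c|<4|u_c|$, give

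$$|z|\ge250\,|z'|\quad\text{for every wire }z\to z'.\tag{3}$$

**Cell and start columns.** For each cell include two columns of equal weight,

$$C_c=(\alpha_c,\ v_c+2d_c,\ v_c+2d_c),\qquad C'_c=(v_c+4d_c,\ \beta_c,\ \beta_c).$$

Each has mean $v_c$, and their labels average to $v_c$ in every row. On rows 1 and 2 alone, their means are $u_c$ and $v_c+d_c$. Also include two columns of equal weight,

$$S=(4s,-2s,22s),\qquad S'=(10s,10s,10s).$$

**Drivers.** The *driver* of $s$ is $S$, the driver of $u_c$ is $C_c$, and the drivers of any other node are the wires into it. Every node other than $0$ and the gates has exactly one driver.

A wire into $z$ is *fired* if it shows $z$ in all rows. The driver $S$ or $C_c$ of $z$ is *fired* if it shows $z$ in rows 1 and 2 and its label in row 3. Among the entries of a fired driver that show $z$, one is *low*, with label below $z$. The others are *high*, with a common label $z+h$. This *height* $h$ is $(z-z_0)/2$ for a wire from $z_0$, is $3d_c$ for $C_c$, and is $3|s|$ for $S$.

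**Outputs.** The following pairs $(r,z)$ are *outputs*. Each has a *shift* $\theta>0$ and at most one *load*.

| output | load | shift $\theta$ |
|---|---|---|
| $(r,z)$ for a wire $z\xrightarrow{r}z'$ | that wire | $\frac32(z'-z)$ |
| $(1,\alpha_c)$ | $C_c$ | $6d_c$ |
| $(2,\beta_c)$ and $(3,\beta_c)$ | $C'_c$ | $6d_c$ |
| $(1,v_c)$ | none | that of $(2,v_c)$ |

A load has label $z$ in row $r$, and its larger label is $z+\theta$. For each output $(r,z)$ add a *ballast* column, with label $z$ in row $r$ and label $1/r$ in the other rows.

The rows have been chosen as follows.

| node | $s,u_c$ | $g_\ell$ | $e_c$ | $f_c$ | $\alpha_c$ | $\beta_c$ | $v_c$ |
|---|---|---|---|---|---|---|---|
| low row of its drivers | 1 | 2 | 3 | 2 | 3 | 1 | 3 |
| rows of its outputs | 2 | 3 | 2 | 1, 3 | 1, 2 | 2, 3 | 1, 2 |

The node $0$ and the gates of reject lines have no output. So every driver of $z$ has a high entry in every output row of $z$.

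Moreover, $h>\frac32\theta$ for every driver and output of the same node $z$. For wire drivers, (3) gives $h>100|z|$, while $\theta\le6|z|$. For $S$ and $C_c$, we have $h>2.99|z|$ and $\theta\le\frac32|z|$.

**Weights.** Let $W(r,z)$ be the total weight of the load and ballast of an output. We choose positive weights so that

$$\frac{\rho h}{\rho+W(r,z)}=\theta(r,z)\tag{4}$$

for every output $(r,z)$ and every driver of $z$, where $\rho$ and $h$ are that driver's weight and height.

Process the nodes in decreasing order, fixing the weights of their drivers and ballast. When we reach $z$, its loads already have weights. Indeed, each load is a wire into a larger node, or a cell column whose weight was fixed at $u_c>z$. There are three cases.

- If $z$ has no output, give its drivers weight $1$.
- If $z$ is a gate with an output, set $W=t$ and give each driver weight $t\theta/(h-\theta)$.
- Otherwise give the unique driver weight $t$, and set $W=t(h-\theta)/\theta$ for each output.

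Here $t$ is the least positive integer for which each prescribed $W$ exceeds the weight of its load. The ballast makes up the difference. Both choices satisfy (4).

Since $\theta/(h-\theta)<2$, the maximum of $1$ and the driver weights grows by a factor of at most four per node. So every $t$ has $O(m)$ bits, as does every label so far, and the weights can be computed in polynomial time.

**Balancing and heavy columns.** Let $M$ be the total weight so far, and let $D=\sum_j\rho_j(y_{2j}-y_{3j})$, so $|D|\le2M$. Add the *balancing* column

$$\Big(1,\ \frac34-\frac D{16M},\ \frac34+\frac D{16M}\Big)\quad\text{with weight }8M.$$

Call all columns so far *light*. Their weighted label sums are equal in rows 2 and 3, and are at least $5M-M>0$ in every row. Rescale the light weights to total $\varepsilon$, which preserves (4). Finally add the *heavy* columns

$$H_1=(1,1,-1),\qquad H_2=(1,-1,1),\qquad H_3=(-1,-1,1),$$

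with weights $\frac{1-\varepsilon}2,\frac{1-\varepsilon}4,\frac{1-\varepsilon}4$. Their weighted label sums are $\frac{1-\varepsilon}{2}$ in row 1 and $0$ in rows 2 and 3.

Each cell accounts for 8 wires, 12 ballast columns and 2 cell columns. Each accept line accounts for 2 columns, and there are 8 others. This gives $22n+10$ columns in Theorem 3.3.

### C.2 No accidental ties

For a light column with $y_{2j}\ne y_{3j}$, call $(y_{2j}+y_{3j})/2$ its *midpoint*.

**Lemma C.1.**

- *(a) The nodes are distinct. If a node $z$ is the label of an entry in row $r$, then $(r,z)$ is an output and the entry belongs to its load or ballast.*
- *(b) No number $v_c+d_c$ is a label or a node.*
- *(c) The midpoints are distinct and nonzero. None is a label, except that the midpoint $10s$ of $S$ is the label of $S'$.*

*Proof.* Say that a number has *coefficient* $\kappa$ if it is within 2% of $\kappa\cdot1000^{-i}$ for some $i\ge1$. For the coefficients used below, different pairs $(\kappa,i)$ give disjoint ranges.

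Primary nodes have coefficient $-1$. The nodes $\beta_c$ and $\alpha_c$ have coefficients $-2$ and $-4$ at the index of $u_c$. So the nodes are distinct. Apart from the entries named in (a), the negative labels are $4s,10s,22s$ and $-1$, which lie below every node.

All other labels are positive. By (3), the larger label of a wire from $z$ lies in $[0.494|z|,0.5|z|]$, so it has coefficient $\frac12$ or $2$. The labels $-2s$, $v_c+2d_c$ and $v_c+4d_c$ have coefficients $2$, $2$ and $4$. The remaining labels are at least $1/3$. This proves (a). It also proves (b), since $v_c+d_c$ has coefficient $1$.

The midpoints are as follows.

- A wire $z\xrightarrow{r}z'$ with $r\in\{2,3\}$ has midpoint $(z+3z')/4$, and at most one such wire leaves each node. For primary $z$ the midpoint has coefficient $-\frac14$ at the index of $z$.
- For $z=\alpha_c$ that midpoint is $u_c+\frac34(g_{\ell'}-v_c)$. It has coefficient $-1$ and differs from $u_c$, the only label in its range.
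- The midpoint of $S$ is $10s$.
- The ballast of $(r,z)$ with $r\in\{2,3\}$ has midpoint $\frac1{2r}+\frac z2$, which is just below $\frac14$ or $\frac16$.
- The balancing column has midpoint $\frac34$ if $D\neq0$, and in that case $\frac34$ is not a label.

Comparing this list with the labels proves (c). ∎

### C.3 The dynamics

Let $z$ be a node and $F$ a set of cells. After an even round, the exchange is in *state* $[z;F]$ if all of the following hold.

- Each heavy column shows its label in row 1 and $0$ in rows 2 and 3.
- For each $c\in F$, both $C_c$ and $C_c'$ show $v_c$ in all rows.
- One driver of $z$ is fired. If $z=\alpha_c$, so is the driver of $\beta_c$.
- If $z=u_c$, then $c\notin F$, and $C'_c$ shows $v_c+d_c$ in rows 1 and 2 and its label in row 3.
- Every other column is at rest.

**Lemma C.2 (Start).** *After round 4 the state is $[s;\varnothing]$.*

*Proof.* In round 1 each row shows its mean. Rows 2 and 3 have the same mean, which lies in $(0,\varepsilon]$. Row 1 has mean above $(1-\varepsilon)/2$. So after round 2, every column shows its label in row 1 and $(y_{2j}+y_{3j})/2$ in rows 2 and 3.

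Consider round 3, using Lemma C.1(a) and (c). The classes $(2,0)$ and $(3,0)$ consist of the heavy entries and have charge zero. The classes $(2,10s)$ and $(3,10s)$ consist of the entries of $S$ and $S'$, and they move to $4s$ and $16s$. Every other entry that shows a midpoint is alone in its class and moves to its label. All remaining classes consist of entries that show their labels, and do not move.

Thus $S$ shows $(4s,4s,16s)$ after round 3, and $(s,s,22s)$ after round 4. The column $S'$ has constant labels and so is at rest after round 4. All other light columns are at rest, and the heavy columns are unchanged. ∎

**Lemma C.3 (Transitions).** *Two rounds change the state as follows, where $\ell'$ and $\ell^-$ are the targets in the fill and take lines of $c$.*

1. *If $z$ is $s$, a gate, $e_c$ or $u_c$, and $z\to z'$ is a wire, then $[z;F]$ becomes $[z';F]$. Also, $[f_c;F]$ becomes $[\alpha_c;F]$.*
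2. *$[\alpha_c;F]$ becomes $[g_{\ell'};F\cup\{c\}]$.*
3. *$[v_c;F]$ becomes $[g_{\ell^-};F]$ if $c\notin F$, and $[u_c;F\setminus\{c\}]$ if $c\in F$.*
4. *From $[0;\varnothing]$, all columns come to rest.*
5. *From $[g_\ell;\varnothing]$ with $\ell$ a reject line, all light columns come to rest and the exchange settles.*

*Except in case 4, the heavy entries do not move in either round.*

*Proof.* We begin with four observations about a state $[z;F]$.

*Only active classes move.* An entry that shows its label has no charge. The charges of the heavy columns cancel in each row, as do those of the two columns of any cell in $F$. So in Alice's round only the classes at $z$ can move, together with those at $\beta_c$ if $z=\alpha_c$, and those at $v_c+d_c$ if $z=u_c$. Call these classes *active*. By Lemma C.1(a) and (b), the only entries of resting columns in active classes belong to the corresponding loads and ballast. A column with no entry in an active class is unchanged by both rounds.

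*Fired drivers return to rest.* The class of the low entry has negative charge and moves down. The classes of the high entries have positive charge and move up. For a wire, Bob can therefore pool only the two high entries, which have the same label. The same holds for $C_c$, whose third entry shows its label $v_c+2d_c>u_c$, the label of its high entry. For $S$, the low entry is alone in its class, so the three entries show $4s$, a value above $s$, and $22s$. In addition, when $z=u_c$, the two entries of $C_c'$ that show $v_c+d_c$ are alone in their classes, so $C'_c$ also returns to rest.

*Ballast stays at rest.* An active class containing a ballast entry has only labels below $1/3$. The other two entries of that ballast column keep showing their common label $1/r\ge1/3$. Bob therefore restores the moved entry to its label.

*Outputs move by their shifts.* Suppose the class of an output consists of the high entry of a fired driver, the ballast entry, and the load entry. By (2) and (4) it moves up by exactly $\theta$, to the larger label of the load. If the load is a wire, its three entries then show the same value. Bob replaces this value by their mean, and the wire is fired.

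These observations prove case 1, and case 3 when $c\notin F$. They also prove case 5, since a reject gate has no output and afterwards no class has charge.

In case 2, the output $(2,\alpha_c)$ fires the wire to $g_{\ell'}$ whether or not $c\in F$. Suppose $c\notin F$. Then $(1,\alpha_c)$ moves to $v_c+2d_c$, and $(2,\beta_c)$ and $(3,\beta_c)$ move to $v_c+4d_c$. Each cell column now shows one value in all rows, and Bob pools it at $v_c$. If instead $c\in F$, the cell columns meet no active class and stay at $v_c$.

Now take case 3 with $c\in F$. Let $\rho$ and $h$ belong to the driver of $v_c$, and let $\rho_c$ be the weight of $C_c$. The outputs $(1,v_c)$ and $(2,v_c)$ have the same shift $\theta$, so by (4) they have the same $W$. Both classes move up by

$$\frac{\rho h}{\rho+W+2\rho_c}\in(0,\theta).$$

This is less than $\theta$, so the wire leaving $v_c$ is not fired and is at rest after Bob's round. The class $(3,v_c)$ moves down. In both cell columns, Bob therefore pools rows 1 and 2 and separates row 3. The pooled values are $u_c$ and $v_c+d_c$, which gives the state $[u_c;F\setminus\{c\}]$.

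In case 4 the fired wire has low row 3, so $(2,0)$ moves up and $(3,0)$ moves down. Both stay strictly between $-1$ and $1$, because each contains both labels $\pm1$. The heavy entries in row 1 show $\pm1$. Each heavy column thus shows three distinct values and comes to rest. ∎

### C.4 Proof of Theorem 3.2

**Probability exchange.** By Lemmas C.2 and C.3, the state after round 6 is $[g_1;\varnothing]$. From $[g_\ell;F]$, the exchange executes line $\ell$ with full cells $F$ and reaches the correct next gate. A fill takes 8 rounds, a successful take takes 6, and an unsuccessful take takes 4. So the halting gate is reached, with $F=\varnothing$, at a round between $4T+6$ and $8T+6$.

If the program accepts, all columns are at rest four rounds later and remain so. The correct action is deterministic on heavy columns, so the error is then at most $\varepsilon$. This proves part 2.

In each round up to the halting gate, and in every round if the program rejects, the six heavy entries in rows 2 and 3 show a common value. They have total mass $\frac23(1-\varepsilon)$. Half of this mass has $p^\star=1$ and half has $p^\star=0$. A common decision is wrong on half of it, and a common forecast has mean squared distance at least $1/4$ from $p^\star$ on it. This proves part 1.

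**Action exchange.** All row means are positive, so $\hat a_1=1$ always. In round 2 Bob averages over all three rows. He sends $1$ on $H_1$ and $H_2$, and $0$ on $H_3$.

The entries consistent with a transcript form a rectangle, and Alice's action is determined by the sign of her weighted row sum over that rectangle. Light columns contribute at most $\varepsilon<(1-\varepsilon)/4$ in absolute value. The heavy columns contribute

$$\tfrac{1-\varepsilon}{4}\,(3,1,-1)\ \text{ if }\hat a_2=1,\qquad \tfrac{1-\varepsilon}{4}\,(-1,-1,1)\ \text{ if }\hat a_2=0 .$$

In both cases $\hat a_3$ tells Bob exactly whether $x_A=3$. His action in round 4 is then correct on every heavy entry except row 2 of $H_2$. There his posterior is $1/2$, and he sends $1$. That entry has mass $(1-\varepsilon)/12$, so $\mathrm{err}^A_4\le(1-\varepsilon)/12+\varepsilon$. The error never increases, because a speaker could repeat the previous action.

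Finally, consider the transcript consisting only of ones. After round 3, its rectangle has rows $\{1,2\}$ and heavy columns $\{H_1,H_2\}$. By the calculations above, both rows and both columns send $1$ on any such rectangle. By induction they do so forever, and the action on row 2 of $H_2$ is always wrong. This proves part 3. ∎

## D Proofs for Section 4

**Lemma D.1.** *From a quantified Boolean formula $\Phi$, one can compute in polynomial time a ratchet program that halts cleanly and accepts if and only if $\Phi$ is true.*

*Proof.* We may assume $\Phi=\forall\xi_1\exists\xi_2\cdots\exists\xi_n\,\varphi$, with $n$ even and alternating quantifiers. We may also assume that $\varphi$ is a formula of binary OR gates and NOT gates in which every variable occurs. Put $\Psi_n=\varphi$ and $\Psi_i=\neg\exists\xi_{i+1}\Psi_{i+1}$, so that $\Psi_0$ is equivalent to $\Phi$.

We use three fragments of consecutive lines. The target "exit" means the entry line of the code that follows.

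- $\mathrm{NOT}(c\to c')$ is entered at $L_1$. Its lines are $L_1:\mathsf{take}(c;\text{exit},L_2)$ and $L_2:\mathsf{fill}(c';\text{exit})$.
- $\mathrm{OR}(c_1,c_2\to c')$ is entered at $L_2$. Its lines are $L_1:\mathsf{fill}(c';L_2)$, $L_2:\mathsf{take}(c_1;L_1,L_3)$ and $L_3:\mathsf{take}(c_2;L_1,\text{exit})$.
- $\mathrm{COPY}(c_1,c_2\to I)$ is entered at $L_1$. Its first lines are $L_1:\mathsf{take}(c_1;L_3,L_2)$ and $L_2:\mathsf{take}(c_2;L_3,\text{exit})$. From $L_3$ on, it fills each cell of the set $I$ and exits.

These obey Definition 3.1 provided that the fill lines of the cells being taken precede the fragment. NOT and OR empty their inputs, and fill $c'$ exactly when the gate evaluates to true. COPY empties one input and fills all of $I$ if some input is full, and otherwise does nothing.

We build blocks $B_n,\dots,B_0$. Block $B_i$ has an output cell $o_i$ and a set $I_{i,j}$ of input cells for each $j\le i$. The set $I_{i,j}$ has two cells if $i<n$, and one cell per occurrence of $\xi_j$ in $\varphi$ if $i=n$. A cell is *internal* to a block if both of its lines lie in that block. We maintain the following specification.

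> Suppose $B_i$ is entered with its internal cells empty, and with each $I_{i,j}$ entirely full (meaning $\xi_j=1$) or entirely empty (meaning $\xi_j=0$). Then it exits with its input and internal cells empty. It fills $o_i$ if $\Psi_i(\xi_1,\dots,\xi_i)$ is true, and otherwise leaves $o_i$ unchanged.

Block $B_n$ consists of one fragment per gate of $\varphi$, in topological order. Each gate has its own cell, and the root's cell is $o_n$. Since $\varphi$ is a formula, every cell is the input of only one gate, and the specification holds.

For $i<n$, block $B_i$ uses a new cell $t_i$ and consists of these parts, in order:

1. Fill $t_i$, and then fill every cell of $I_{i+1,i+1}$.
2. Run $\mathrm{COPY}(I_{i,j}\to I_{i+1,j})$ for $j=1,\dots,i$, and then run $B_{i+1}$.
3. Take $t_i$. If it was full, go to the entry of part 2. Otherwise continue.
4. Run $\mathrm{NOT}(o_{i+1}\to o_i)$.

The backward jump is legal because part 2 follows the fill of $t_i$. Part 2 runs exactly twice. Each pass consumes one cell of every full input set, so both passes hand the same $\xi_1,\dots,\xi_i$ to $B_{i+1}$. The first pass has $\xi_{i+1}=1$. The second has $\xi_{i+1}=0$, since the first emptied $I_{i+1,i+1}$. Afterwards $o_{i+1}$ is full exactly when $\exists\xi_{i+1}\Psi_{i+1}$ holds, and part 4 completes the specification.

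The program is $B_0$, followed by a take of $o_0$ that leads to an accept line if $o_0$ is full and to a reject line otherwise. Each block is written only once. Hence every cell has one fill line and one later take line, and the length is $O(n^2+|\varphi|)$. ∎

**Proof of Theorem 4.1.** Deciding the truth of a quantified Boolean formula is PSPACE-complete (Stockmeyer and Meyer, 1973). Apply Lemma D.1, and then Theorem 3.2 with $\varepsilon=1/100$. We get $\mathrm{err}^A_\infty\in[0.0825,0.0925]$. If $\Phi$ is true, then $p_\tau=p^\star$ and $\mathrm{err}^P_\infty\le0.01$. If $\Phi$ is false, then $p_\tau\neq p^\star$ and $\mathrm{err}^P_\infty\ge0.33$. This proves hardness with the stated margins.

For membership, every value shown in probability exchange is the average label of a set of entries, so it has polynomially many bits. We can therefore simulate the exchange in polynomial space until two consecutive rounds coincide (Lemma 2.1).

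In action exchange, the partition of the table by transcripts only becomes finer. Once it is unchanged for two consecutive rounds, it never changes again, and both agents send the best action for each part. So $\mathrm{err}^A_\infty$ can be computed in polynomial time. ∎

## E Proofs for Section 5

**Proof of Theorem 5.1.** Call a column *mixed* if its two entries have positive mass and different labels. After an even round, every other column is at rest. A mixed column is either at rest or *pooled*, showing its mean $\mu_j$ in both rows. Define its *energy*

$$\eta_j=\sum_{r}w_{rj}(y_{rj}-\mu_j)^2=\min_{x}\sum_r w_{rj}(y_{rj}-x)^2>0 .$$

Let $J_1$ be the set of columns pooled after round 2. For $t\ge2$, let $J_t$ be the set of columns pooled after round $2t$ but not after round $2t-2$. Put $E_t=\sum_{j\in J_t}\eta_j$.

*All charge comes from $J_t$.* The two entries of a pooled column have opposite charges. So after an even round, the classes $(1,z)$ and $(2,z)$ have opposite charges. If these are nonzero, the classes move apart and every column pooled at $z$ comes to rest. If they are zero, all those columns stay pooled. In either case, the columns that remain pooled at $z$ have total charge zero in each row. Hence the charge of any class after round $2t$ is the charge of its entries from $J_t$.

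*The energy falls by a factor of four.* Fix a class $(r,z)$ after round $2t$. Let $a$ be the mass of its entries from $J_t$, and let $V=\sum w_{rj}(y_{rj}-z)^2$ over those entries. Let $b$ be the mass of its entries from resting columns. By Cauchy–Schwarz its squared charge is at most $aV$, and its mass is at least $a+b$. If it moves by $\delta\neq0$, then (2) gives

$$b\,\delta^2\le\frac{ab}{(a+b)^2}\,V\le\frac V4 .$$

The bound $b\delta^2\le V/4$ is trivial when $\delta=0$.

A column $j\in J_{t+1}$ is at rest after round $2t$, and its entries then move by amounts $\delta_{1j},\delta_{2j}$ to a common value. The minimum formula gives $\eta_j\le\sum_r w_{rj}\delta_{rj}^2$. Summing over columns and then over classes,

$$E_{t+1}\le\sum_{\text{classes}}b\,\delta^2\le\frac14\sum_{\text{classes}}V=\frac{E_t}4 .$$

*At most $N$ of the $E_t$ are positive.* This is the easy nonnegative case of a counting argument from fractional optimization (see Radzik, 1992). Sort the energies as $\eta_1\ge\dots\ge\eta_n$, where $n\le N$. Let $R_i=\eta_i+\dots+\eta_n$ and $R_{n+1}=0$.

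If $E_t>0$, take the largest $i$ with $R_i\ge E_t$. Since $R_{i+1}<E_t$, the set $J_t$ contains an index at most $i$, so $E_t\ge\eta_i$. Thus $R_i=\eta_i+R_{i+1}<2E_t$, and $E_t\in(R_i/2,R_i]$. Each of these $n$ intervals contains at most one term of the sequence.

It follows that $J_{N+1}=\varnothing$. No class has charge after round $2N+2$, so $\tau\le2N+2$ by Lemma 2.1. The simulations in Appendix D then run in polynomial time. ∎

## F Limitations

Our results are worst-case statements about exact Bayesian agents, and they make no prediction about language models. Like chained parities, our tasks rely on exact ties. After a generic perturbation, Alice's first message reveals her type and $p_2=p^\star$.

The tasks also use exponentially fine probabilities, although their descriptions have polynomial length. This cannot be avoided. Suppose all probabilities $\Pr(x_A,x_B,a^\star)$ are multiples of $1/L$. Then distinct messages differ by at least $L^{-2}$, so by (1) each round that changes a message raises $\mathbb E[p_k^2]$ by at least $L^{-5}$. Hence $\tau\le1+L^5/4$.

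The lower bound on the error of action exchange uses the tie-breaking rule of Shi et al. The upper bound on that error, and our error and round bounds for probability exchange, do not.

Finally, we treat a memory of exactly one message. Keeping the full transcript makes the conversation stop quickly, but on our tasks it stops with the heavy entries of rows 2 and 3 unresolved. We do not know whether exponential delays persist when the agents remember the last two messages.
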